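# On the Kronecker Product Form of the Limiting Probability Distribution of a Transition Probability Tensor: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine when the limiting joint distribution of a higher-order Markov chain is close to a Kronecker product, or to a short mixture of Kronecker products. Closeness is measured by the transport distance for the normalized Hamming metric. We consider transition probability tensors of fixed dimension $n$ and large order $m$ whose entries change by at most $\beta/(m-1)$ when one past state is changed. There are two sharp thresholds,
$$\beta_1=1/\lfloor n/2\rfloor\qquad\text{and}\qquad \beta_2=n/\lfloor n^2/4\rfloor .$$
If $\beta<\beta_1$, one product suffices, and the Z-eigenvector of Li and Ng gives the true limiting probability vector with error $O(m^{-1/2})$. This order is optimal. If $\beta>\beta_1$, the error can stay bounded away from zero although the Z-eigenvector is unique, and computing the true vector takes exponentially many queries in the worst case. Nevertheless, if $\beta<\beta_2$, the number of products needed for a given accuracy is bounded independently of $m$. If $\beta>\beta_2$, this number can be exponential in $m$.

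## 1. Introduction

### 1.1. Higher-order Markov Chains

Let $\langle n\rangle=\{1,\dots,n\}$, where $n\ge2$, and write $k=m-1$ throughout. A Markov chain of order $k$ on $\langle n\rangle$ is described by a transition probability tensor $\mathcal P$ of order $m$, with entries
$$p_{i,w_1,\dots,w_k}=\operatorname{Prob}(X_t=i\mid X_{t-1}=w_1,\dots,X_{t-k}=w_k).$$
We call $w\in\langle n\rangle^k$ a *window*. The probability vector $\mathcal P(w)=(p_{i,w_1,\dots,w_k})_i$ is a *column* of $\mathcal P$. For probability vectors $x_1,\dots,x_k$ we put
$$\mathcal P(x_1,\dots,x_k)=\sum_w \mathcal P(w)\,(x_1)_{w_1}\cdots(x_k)_{w_k},\qquad \mathcal Px^{k}=\mathcal P(x,\dots,x).$$

The windows $W_t=(X_{t-1},\dots,X_{t-k})$ form a first order chain with $n^k$ states. We denote a stationary distribution of this chain by $\Pi$, and its one-dimensional marginal by $\pi$. When $\mathcal P$ is positive, they are unique, and they are the limiting distributions of $W_t$ and $X_t$.

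### 1.2. The Kronecker Product Model

The array $\Pi$ is too large to store unless $k$ is small. Li and Ng [16] assumed that
$$\Pi=\bar x\otimes\cdots\otimes\bar x. \tag{1.1}$$
This leads to the Z-eigenvector problem
$$\bar x=\mathcal P\bar x^{k},\qquad \bar x\ge0,\quad \|\bar x\|_1=1. \tag{1.2}$$
They gave conditions under which (1.2) has a unique solution and the power method $x\mapsto\mathcal Px^k$ converges. One of them [16, Remark 4] is
$$\|\mathcal P(w)-\mathcal P(w')\|_\infty<\frac{2}{n(m-1)}\qquad\text{for all windows } w,w'. \tag{1.3}$$

Most later work concerns the equation (1.2) itself. Chang and Zhang [4] showed that irreducibility does not give uniqueness. Further conditions for uniqueness and convergence appear in [9, 11, 13], and Benson, Gleich and Lim [2] constructed a different stochastic process whose stationary distributions solve (1.2). It is known that $\bar x\ne\pi$ in general, although the two vectors are strongly correlated in the experiments of Wu and Chu [19]; see [9, Section 3]. The vector $\pi$ itself is studied through the chain with $n^k$ states, for instance in [12].

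### 1.3. The Problem

We are interested in the assumption (1.1). For which tensors does it hold approximately, so that (1.2) gives the true limiting vector? When it fails, can it be repaired by using a few Kronecker products in place of one? These questions matter most for large orders, where $\Pi$ cannot be computed directly.

#### 1.3.1. An Example

Take the states $\pm1$ and a number $0<\theta<1$. Let the conditional mean of $X_t$ be $\theta S_t$, where $S_t=k^{-1}\sum_{j=1}^kX_{t-j}$. Then $\bar x=(1/2,1/2)^T$.

This is the rule for draw number $k+1$ from a Pólya urn with initial weight $b=k(1-\theta)/(2\theta)$ on each colour. The draws are exchangeable, so $\Pi$ is the law of the first $k$ draws. It is a $\mathrm{Beta}(b,b)$ mixture of independent sequences, and therefore
$$\sqrt k\,S_t\ \Rightarrow\ N\big(0,(1-\theta)^{-1}\big)\qquad(k\to\infty), \tag{1.4}$$
with bounded second moments. Under (1.1) the limiting variance would be $1$. Thus (1.1) fails in the 1-norm even for this simple chain, and a weaker distance is needed.

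### 1.4. The Outline

In Section 2 we introduce this distance and state the results. In Section 3 we compare the chain with a deterministic iteration and prove the upper bounds. In Section 4 we construct tensors showing that the thresholds and the error order are sharp. Section 5 contains concluding remarks. The concentration inequalities of Efron–Stein, Hoeffding and McDiarmid can be found in [3], and we also use the martingale (Azuma) form of Hoeffding's inequality.

## 2. The Main Results

### 2.1. Sensitivity and Kronecker Rank

We write $\|z\|_{TV}=\frac12\|z\|_1$, and $d(w,w')$ for the fraction of positions in which two windows differ.

**Definition 2.1.** The *sensitivity* of $\mathcal P$ is the least $\beta$ such that
$$\|\mathcal P(w)-\mathcal P(w')\|_\infty\le\beta/k$$
whenever $w$ and $w'$ differ in one position. We denote by $\mathcal T(n,\beta)$ the set of transition probability tensors of dimension $n$, of any order, with sensitivity at most $\beta$.

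Condition (1.3) implies that the sensitivity is less than $2/n$. It also forces all columns to lie within $O(1/m)$ of each other. Definition 2.1 restricts only neighbouring columns, so the columns can vary by a fixed amount however large $m$ is. No symmetry or parametric form is assumed.

**Definition 2.2.** For distributions $\Pi,\Pi'$ on $\langle n\rangle^k$, let $\bar d(\Pi,\Pi')$ be the minimum of $E\,d(W,W')$ over all couplings of $W\sim\Pi$ and $W'\sim\Pi'$. The *Kronecker rank* $\operatorname{rank}_\varepsilon(\Pi)$ is the least $R$ such that
$$\bar d\Big(\Pi,\ \sum_{r=1}^R\omega_r\,x^{(r)}_1\otimes\cdots\otimes x^{(r)}_k\Big)\le\varepsilon$$
for some probability vectors $\omega$ and $x^{(r)}_j$.

Such a mixture is stored in $O(Rnk)$ numbers. It determines, within $\varepsilon$, the mean of every function of the window that is 1-Lipschitz for $d$. In particular it determines $\pi$ within $\varepsilon$ in $\|\cdot\|_{TV}$.

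### 2.2. The Two Thresholds

Put
$$h=\lfloor n/2\rfloor,\qquad \beta_1=\frac1h,\qquad \beta_2=\frac{n}{h(n-h)},\qquad \alpha=h\beta=\frac{\beta}{\beta_1}.$$
For even $n$, the first threshold $\beta_1=2/n$ is the constant in (1.3), and the second is $\beta_2=4/n$. Below the first threshold, the model of Li and Ng is asymptotically correct.

**Theorem 2.3.** *Suppose $0<\beta<\beta_1$ and $\mathcal P\in\mathcal T(n,\beta)$. Then the law of $W_t$ converges to a unique $\Pi$ from every start, the power method converges to the unique solution $\bar x$ of (1.2), and*
$$\max\big\{\bar d(\Pi,\bar x^{\otimes k}),\ \|\pi-\bar x\|_{TV}\big\}\le\frac{3\alpha}{4(1-\alpha)\sqrt k}. \tag{2.1}$$
*Conversely, there is $c=c(n,\beta)>0$ such that for every large $k$, some tensor in $\mathcal T(n,\beta)$ has $\|\pi-\bar x\|_{TV}\ge c/\sqrt k$.*

The next two theorems are the main contribution of this paper.

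**Theorem 2.4.** *Suppose $\beta<\beta_2$. There is $C=C(n,\beta)$ such that for every $\mathcal P\in\mathcal T(n,\beta)$, every stationary distribution $\Pi$ and every $0<\varepsilon\le1/2$,*
$$\operatorname{rank}_\varepsilon(\Pi)\le\varepsilon^{-C}\qquad\text{whenever } k\ge\varepsilon^{-C}.$$
*In particular, for each $\varepsilon$ the Kronecker rank is bounded independently of the order.*

**Theorem 2.5.** *Suppose $\beta>\beta_1$. There is $c=c(n,\beta)>0$ such that for every large $k$, some $\mathcal P\in\mathcal T(n,\beta)$ with all entries at least $1/(2n)$ has the following properties.*

*(a) The map $x\mapsto\mathcal Px^k$ is a contraction in $\|\cdot\|_{TV}$ with ratio at most $e^{-ck}$, but*
$$\|\pi-\bar x\|_{TV}\ge c\qquad\text{and}\qquad \operatorname{rank}_c(\Pi)\ge2.$$

*(b) If $\beta>\beta_2$, then in addition $\operatorname{rank}_c(\Pi)\ge e^{ck}$.*

The first threshold also limits every other method. By a *query* we mean a request for an exact column of $\mathcal P$, or for a product $\mathcal P(x_1,\dots,x_k)$ with an arbitrary error of at most $e^{-ck}$ in $\|\cdot\|_{TV}$.

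**Theorem 2.6.** *Suppose $\beta>\beta_1$. There is $c=c(n,\beta)>0$ such that the following holds for all large $k$. Assume that, for every positive $\mathcal P\in\mathcal T(n,\beta)$ of order $k+1$, a randomized algorithm finds $\pi$ within $1/4$ in $\|\cdot\|_{TV}$ with probability at least $2/3$. Then it makes at least $e^{ck}$ queries in the worst case.*

For $\beta<\beta_1$, in contrast, $O(\log k)$ steps of the power method give $\pi$ within $O(k^{-1/2})$.

**Remark 1:** The bound (2.1) is a short application of Dobrushin's comparison method [6]; see [5, 10] for this method in chains with long memory. That method needs $\alpha<1$, whereas Theorem 2.4 also covers a range in which there is no contraction. The closest results we know are the decompositions of mean-field Gibbs measures into product measures by Eldan and Gross [8] and Austin [1]. They assume that the set of gradients of the Hamiltonian has low complexity. Here no such assumption is made, and the sensitivity alone bounds the number of products.

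**Remark 2:** The proof of Theorem 2.4 combines the averaging argument behind Plotkin's bound for codes [17], Ramsey's theorem, and the repeated covering used for exponential attractors [7]. The tensors of Theorem 2.5 store a sequence, in the spirit of the associative memories of [15, 18]. The proof of Theorem 2.6 compares two equilibria by counting rare transitions, as in [14].

## 3. The Iterative Method

The factors of the Kronecker products will be generated by the iteration
$$u_t=\mathcal P(u_{t-1},\dots,u_{t-k}),\qquad t\ge0, \tag{3.1}$$
started from probability vectors $u_{-1},\dots,u_{-k}$. For $k=2$ it was studied by Hu and Qi [13]. We call a solution of (3.1) a *trajectory*. The constant trajectories are exactly the solutions of (1.2).

Let $\mathcal P\in\mathcal T(n,\beta)$. Then $\|\mathcal P(w)-\mathcal P(w')\|_\infty\le\beta\,d(w,w')$. By coupling the factors separately, we obtain
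$$\|\mathcal P(x_1,\dots,x_k)-\mathcal P(x'_1,\dots,x'_k)\|_\infty\le\frac\beta k\sum_{j=1}^k\|x_j-x'_j\|_{TV}. \tag{3.2}$$
A vector $z$ with zero sum has at most $h$ positive entries or at most $h$ negative entries. Hence it satisfies
$$\|z\|_{TV}\le h\|z\|_\infty. \tag{3.3}$$

### 3.1. Comparison with the Chain

**Lemma 3.1.** *Let $(Y_t)_{t\ge-k}$ be any process on $\langle n\rangle$, and let $q_t$ be the conditional law of $Y_t$ given its past. The chain can be coupled with $Y$ so that $e_t=\operatorname{Prob}(X_t\ne Y_t)$ satisfies*
$$e_t\le\frac\alpha k\sum_{j=1}^ke_{t-j}+E\|\mathcal P(Y_{t-1},\dots,Y_{t-k})-q_t\|_{TV},\qquad t\ge0. \tag{3.4}$$
*If the $Y_t$ are independent and their laws form a trajectory, the last term is at most $n\beta/(4\sqrt k)$.*

*Proof.* At each step, couple the two conditional laws maximally. Then (3.4) follows from the triangle inequality and (3.3).

In the independent case, $\mathcal P(Y_{t-1},\dots,Y_{t-k})$ has mean $u_t=q_t$. Each of its entries is a function of $k$ independent variables with differences at most $\beta/k$. By the Efron–Stein inequality, its variance is at most $\beta^2/(4k)$. Summing the $n$ standard deviations and dividing by $2$ gives the result. ∎

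*Proof of the first part of Theorem 2.3.* By (3.2) and (3.3), the power method is a contraction with ratio $\alpha<1$. Taking for $Y$ a stationary copy of the chain in (3.4) gives $\limsup e_t\le\alpha\limsup e_t$. So $e_t\to0$, which proves convergence and uniqueness of $\Pi$.

Now start $X$ from $\Pi$, and let the $Y_t$ be independent with law $\bar x$. Then
$$\limsup_{t\to\infty} e_t\le \frac{n\beta}{4(1-\alpha)\sqrt k}.$$
Both distances in (2.1) are at most $\limsup e_t$, and $n\beta\le3\alpha$. ∎

The converse part is proved in Section 4.2.

### 3.2. The Convergence Analysis

When $\alpha>1$, two trajectories can move apart. We show that for $\beta<\beta_2$, a large number of trajectories cannot all stay apart from each other. The reason is that (3.3) improves when it is averaged over many pairs.

**Lemma 3.2.** *If probability vectors $x^1,\dots,x^Q$ satisfy $\|x^i-x^j\|_\infty\le r$ for all $i,j$, then*
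$$\frac1{Q^2}\sum_{i,j}\|x^i-x^j\|_{TV}\le\frac r{\beta_2}.$$

*Proof.* We may assume $r>0$. Subtract the coordinatewise minimum from the vectors and divide by $r$. The resulting vectors lie in $[0,1]^n$ and have a common coordinate sum $S$. Let $Y,Y'$ be independent uniform choices among them. For $0\le z\le1$ put
$$F_i(z)=\operatorname{Prob}(Y_i>z),\qquad \nu(z)=\#\{i:Y_i>z\},\qquad F=E\nu/n.$$
By concavity,
$$E\|Y-Y'\|_{TV}=\sum_i\int_0^1F_i(1-F_i)\le n\int_0^1F(1-F).$$
It suffices to show that the last integral is at most $h(n-h)/n^2$. For even $n$ this number is $1/4$, and there is nothing to prove.

Let $n=2h+1$. We have $\int_0^1\nu=S$, so Jensen's inequality gives the result if $S\notin[h,h+1]$. Otherwise write $S=h+\theta$, and put
$$I=\int_\theta^1(\nu-h)=-\int_0^\theta(\nu-h-1).$$
The function $\nu$ is nonincreasing and integer valued. So either $\nu\le h$ on $(\theta,1]$, or $\nu\ge h+1$ on $[0,\theta]$. In both cases $I\le0$.

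Bound $F(1-F)$ by its tangent at $(h+1)/n$ when $z\le\theta$, and by its tangent at $h/n$ when $z>\theta$. The slopes are $-1/n$ and $1/n$. Hence
$$\int_0^1F(1-F)\le\frac{h(h+1)+2EI}{n^2}\le\frac{h(h+1)}{n^2}.\qquad∎$$

For two trajectories $u,v$, define the pseudometrics
$$D_t(u,v)=\frac1k\sum_{j=1}^k\|u_{t-j}-v_{t-j}\|_{TV},\qquad t\ge0.$$
By (3.2) and (3.3),
$$\|u_t-v_t\|_\infty\le\beta D_t(u,v),\qquad D_{t+1}\le(1+\alpha/k)D_t. \tag{3.5}$$

**Lemma 3.3.** *Suppose $\beta<\beta_2$. There are integers $L$ and $K$, depending only on $n$ and $\beta$, with the following property. For every $r>0$, a set of trajectories of $D_0$-diameter at most $r$ is a union of at most $K$ sets of $D_{Lk}$-diameter at most $r/2$.*

*Proof.* Choose an integer $Q\ge2$ such that
$$b:=\frac{\beta}{\beta_2}\cdot\frac{e^{\alpha/Q}}{1-1/Q}<1.$$
Put $\eta=(1-b)/8$, and choose $L$ with $e^\alpha b^L\le1/8$. Let $t_i=\lfloor ik/Q\rfloor$ for $0\le i\le QL$. Give each pair $\{u,v\}$ of trajectories in the set the colour
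$$\big(\lfloor D_{t_i}(u,v)/(\eta r)\rfloor\big)_{0\le i\le QL}.$$
By (3.5), $D_{t_i}\le e^{\alpha L}r$. So the number of colours is bounded independently of $k$ and $r$. By Ramsey's theorem, there is $K$ such that any $K$ trajectories include $Q$ whose pairs all have the same colour.

Consider such $Q$ trajectories, and let $E_i$ be their $D_{t_i}$-diameter. Every pair of them satisfies $D_{t_i}\ge E_i-\eta r$. For $t_j\le t<t_{j+1}$ we have $t-t_j\le k/Q$. By (3.5), the $Q$ vectors at time $t$ then have diameter at most $\beta e^{\alpha/Q}E_j$ in $\|\cdot\|_\infty$.

Let $i\ge Q$. Apply Lemma 3.2 at each of the $k$ times in $[t_{i-Q},t_i)$ and average. This gives
$$(1-1/Q)(E_i-\eta r)\le\frac\beta{\beta_2}\,e^{\alpha/Q}\max_{i-Q\le j<i}E_j,$$
that is,
$$E_i\le\eta r+b\max_{i-Q\le j<i}E_j.$$
Since $E_j\le e^\alpha r$ for $j<Q$, induction yields
$$E_i\le\frac{\eta r}{1-b}+e^\alpha b^{\lfloor i/Q\rfloor}r.$$
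In particular $E_{QL}\le r/4$.

Thus any $K$ trajectories in the set include two with $D_{Lk}\le r/4$. A maximal subset with all mutual distances greater than $r/4$ therefore has fewer than $K$ elements. The balls of radius $r/4$ around these elements cover the set. ∎

*Proof of Theorem 2.4.* For each window $w$, let $u^w$ be the trajectory in which $u^w_{-j}$ is the point mass at $w_j$. These trajectories have $D_0$-diameter at most $1$. Put $\ell=\lceil\log_2(2/\varepsilon)\rceil$ and $T=\ell Lk$.

Apply Lemma 3.3 successively at the times $0,Lk,\dots,(\ell-1)Lk$. This divides the trajectories $u^w$ into at most $K^\ell$ classes of $D_T$-diameter at most $\varepsilon/2$. Choose a representative $v$ of each class.

Start the chain from $w$, and couple it with independent variables $Y_t\sim u^w_t$. Then $e_t=0$ for $t<0$, and Lemma 3.1 gives by induction
$$e_t\le\frac{n\beta}{4\sqrt k}\Big(1+\frac\alpha k\Big)^t.$$
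For $t\le T$ this is at most $\varepsilon/2$, provided that $k\ge\varepsilon^{-C}$ with $C$ large enough. So the law of $W_T$ is within $\varepsilon/2$ in $\bar d$ of $u^w_{T-1}\otimes\cdots\otimes u^w_{T-k}$. It is therefore within $\varepsilon$ of $v_{T-1}\otimes\cdots\otimes v_{T-k}$, where $v$ represents the class of $u^w$.

Averaging over $w\sim\Pi$ gives $\operatorname{rank}_\varepsilon(\Pi)\le K^\ell\le\varepsilon^{-C}$, again for $C$ large enough. For $k<\varepsilon^{-C}$ the rank is at most $n^k$, which proves the last assertion. ∎

## 4. Extremal Examples

### 4.1. Demonstration I

We prove both parts of Theorem 2.5 with one construction. The tensor stores a periodic sequence, and the chain locks onto one of its phases.

Put $\gamma=1/\beta_2$ if $\beta>\beta_2$, and $\gamma=1/\beta_1$ otherwise. Write $\beta=\beta'+\eta$ with $\eta>0$ and
$$\lambda:=\beta'\gamma>1.$$
Set $H=1/(2n\beta)$. In this subsection, $C$ and the constants in $O(\cdot)$ depend only on $n,\beta,\beta'$. A small constant $\delta>0$ will be fixed later, and $k$ is then taken large.

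**The stored sequence.** Let $V\subset\mathbb R^n$ consist of the vectors with $h$ entries $1$, $h$ entries $-1$ and, if $n$ is odd, one entry $0$. Given a sequence $(v_s)_{s\in\mathbb Z/N}$ in $V$ and distinct $p,q\in\mathbb Z/N$, put
$$\sigma_{pq}(s)=\tfrac12\operatorname{sgn}(v_{p+s}-v_{q+s})\in\mathbb R^n,$$
where the sign is taken entrywise. Note that $\sigma_{qp}=-\sigma_{pq}$.

**Lemma 4.1.** *For large $k$ there is such a sequence with the following property. For all $p\ne q$, all $r\in\mathbb Z/N$ and all $i\in\langle n\rangle$, each of the quantities*
$$(v_s)_i,\qquad \sigma_{pq}(s)_i,\qquad \langle v_{r+s},\sigma_{pq}(s)\rangle-\gamma(1_{r=p}-1_{r=q}) \tag{4.1}$$
*has sum at most $\delta k$ in absolute value over every interval of at most $k$ integers $s$. We can take $N=2$ if $\gamma=1/\beta_1$, and $N=\lfloor e^{\delta^2k/(50n^2)}\rfloor$ if $\gamma=1/\beta_2$.*

*Proof.* In the first case, take $v_1=-v_0$. Then $\sigma_{pq}(s)=v_{p+s}/2$. The first two quantities alternate in sign, and the third vanishes because $\gamma=h$.

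In the second case, choose the $v_s$ independently and uniformly from $V$. For independent uniform $v,v'\in V$, symmetry gives
$$E\big\langle v,\tfrac12\operatorname{sgn}(v-v')\big\rangle=\tfrac14\sum_iE|v_i-v'_i|=\frac{h(n-h)}n=\gamma.$$
Together with $Ev=0$, this shows that all quantities in (4.1) have mean zero.

Each sum depends on at most $3k$ of the vectors. Since $N>k$, changing one vector changes the sum by at most $3n$. By McDiarmid's inequality, the sum exceeds $\delta k$ in absolute value with probability at most $2e^{-2\delta^2k/(27n^2)}$. A shift of the interval can be absorbed into the indices, so there are $O(kN^3)$ different sums. A union bound completes the proof. ∎

In both cases $N^2\le e^{\delta^2k}$ for large $k$.

**The tensor.** Let $\mathbf u$ be the uniform probability vector. Fix $z\in V$, and put $\varphi(x)=\min\{\max\{x,0\},H\}$. Define
$$T_{pq}(w)=\frac1k\sum_{j=1}^k\sigma_{pq}(-j)_{w_j},\qquad y_p(w)=\varphi\Big(\min_{q\ne p}T_{pq}(w)-3\delta\Big),$$
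$$\mathcal P(w)=\mathbf u+\sum_py_p(w)\,(\beta'v_p+\eta z). \tag{4.2}$$
Since $T_{qp}=-T_{pq}$, at most one $y_p(w)$ is nonzero. Thus the columns are probability vectors with entries at least $1/(2n)$.

Suppose that every $T_{pq}$ is changed by at most $1/k$, and mark the new values by primes. Then
$$\|y-y'\|_1\le1/k. \tag{4.3}$$
This is immediate unless $y_p>0$ and $y'_q>0$ with $p\neq q$. In that case $y_p+y'_q\le T_{pq}-T'_{pq}\le1/k$. Changing one position of $w$ changes each $T_{pq}$ by at most $1/k$, so $\mathcal P\in\mathcal T(n,\beta)$.

**The Z-eigenvector.** Let the entries of $w$ be independent, and let all but at most one of them have a common law $x$. By Lemma 4.1, $|ET_{pq}(w)|\le\delta+1/k\le2\delta$. By Hoeffding's inequality,
$$\operatorname{Prob}\big(\mathcal P(w)\ne\mathbf u\big)\le Ne^{-2\delta^2k}.$$
So $\mathcal Px^k$, and each product $\mathcal P(x,\dots,x',\dots,x)$, lies within $Ne^{-2\delta^2k}$ of $\mathbf u$. Differentiating in the $k$ factors shows that $x\mapsto\mathcal Px^k$ has Lipschitz constant at most $2kNe^{-2\delta^2k}$, which is exponentially small. Hence $\bar x$ is unique, and
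$$\bar x=\mathbf u+o(1). \tag{4.4}$$

**The chain in moving coordinates.** Put
$$T_{pq}(t)=T_{p+t,q+t}(W_t)=\frac1k\sum_{s=t-k}^{t-1}\sigma_{pq}(s)_{X_s},\qquad y_p(t)=y_{p+t}(W_t).$$
Each $T_{pq}(t)$ changes by at most $1/k$ per step. So $\|y(t+1)-y(t)\|_1\le1/k$ by (4.3).

We consider, more generally, *driven processes*, in which $X_t$ has conditional law
$$\mathbf u+\sum_p\hat y_p(t)(\beta'v_{p+t}+\eta z),\qquad t\ge0.$$
Here $\hat y(t)\in[0,H]^N$ is determined by the past and has at most one nonzero entry. Its total variation in $\|\cdot\|_1$ over any $k$ consecutive steps is required to be at most $1+4H$. The chain itself is the case $\hat y=y$. Put
$$M_p(t)=\frac\lambda k\sum_{s=t-k}^{t-1}\hat y_p(s).$$
We claim that for each $t\ge k$ and $x>0$, with probability at least $1-2N^2e^{-2x^2k}$,
$$|T_{pq}(t)-M_p(t)+M_q(t)|\le x+O(\delta)\qquad\text{for all }p\ne q. \tag{4.5}$$

Indeed, the conditional mean of $\sigma_{pq}(s)_{X_s}$ is
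$$\langle\mathbf u,\sigma_{pq}(s)\rangle+\sum_r\hat y_r(s)\,\langle\beta'v_{r+s}+\eta z,\ \sigma_{pq}(s)\rangle.$$
Sum by parts in $s$ for each $r$, and use Lemma 4.1. The errors, added over $r$, are at most $O(\delta k)$ times the initial norm plus the total variation of $\hat y$. So the average of the conditional means over the window is $M_p(t)-M_q(t)+O(\delta)$. Azuma's inequality now gives (4.5).

We say that the chain is *locked in phase $p$ at time $t$* if $y_p(s)=H$ for $t-k\le s<t$. In this case $M_p(t)=\lambda H$, and all other $M_q(t)$ vanish. Apply (4.5) with $x=(\lambda-1)H/2$, and put $c_0=x^2$. For small $\delta$ and large $k$, the stationary chain satisfies
$$\operatorname{Prob}\big(\text{for some }p,\text{ locked in phase }p\text{ at time }t\text{ and }y_p(t)\ne H\big)\le e^{-c_0k}. \tag{4.6}$$
The constant $c_0$ does not depend on $\delta$. Next we show that it is much easier to become locked than to become unlocked.

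**Lemma 4.2.** *For every sufficiently small $\zeta>0$ there is $L$ with the following property. If $\delta\le\zeta^3$ and $k$ is large, then from every initial window the chain is locked at some time in $[k,Lk]$ with probability at least $e^{-C\zeta^2k}$.*

*Proof.* Put $\lambda'=(1+\lambda)/2$, $J=\lceil\zeta^{-3}\rceil$ and $L=J+3+\lceil\log(H/\zeta)/\log\lambda'\rceil$. Consider the intervals $I_j=[jk,(j+1)k)$ for $1\le j\le J$. Call $I_j$ *seeded* if one fixed $y_p$ is at least $\zeta$ throughout $I_j$. Call it *quiet* if $\|y\|_1\le7\zeta$ throughout $I_j$.

Define a driven process as follows. We use $\hat y=y$, with one exception. If the first interval that is seeded or quiet is not seeded, then for the following $k$ steps we take $\hat y_0=\zeta$ and all other entries zero. We call these the *forced* steps.

Let $\mathbb Q$ be the law of this process. Let $\mathcal E$ be the event that (4.5) holds with $x=\delta$ for all $k\le t\le Lk$. Then $\mathbb Q(\mathcal E)\to1$.

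*Step 1: on $\mathcal E$, some $I_j$ is seeded or quiet.* Assume not. Then $\hat y=y$ up to time $(J+1)k$. Let $\ell=\ell(t)$ maximize $M_p(t)$, and let $g(t)$ be the gap between the largest and the second largest of the $M_p(t)$. By (4.5),
$$y_\ell(t)=\varphi(g(t))+O(\delta),\qquad \sum_{q\ne\ell}y_q(t)=O(\delta). \tag{4.7}$$
Since $M_p(t+1)-M_p(t)=\frac\lambda k(y_p(t)-y_p(t-k))$, it follows that
$$g(t+1)-g(t)\ge\frac\lambda k\big(y_\ell(t)-y_\ell(t-k)-O(\delta)\big).$$
The function $\Psi(x)=\int_0^x\varphi$ is convex and nondecreasing. Using (4.7) again, we obtain
$$\Psi(g(t+1))-\Psi(g(t))\ge\frac\lambda k\big(\langle y(t),\,y(t)-y(t-k)\rangle-O(\delta)\big).$$
Twice the inner product equals
$$\|y(t)-y(t-k)\|_2^2+\|y(t)\|_2^2-\|y(t-k)\|_2^2.$$
Sum over $k\le t<(J+1)k$. The last two terms telescope, and $0\le g\le\lambda H$. Hence for some $j$,
$$\frac1k\sum_{t\in I_j}\|y(t)-y(t-k)\|_2^2=O(1/J+\delta)\le(\zeta/\lambda)^2.$$
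By the Cauchy–Schwarz inequality, every $M_p$ stays within $\zeta$ of $M_p(jk)$ on $I_j$.

If $g(jk)\ge4\zeta$, then $\ell$ is constant and $g\ge2\zeta$ on $I_j$. So $I_j$ is seeded by (4.7). Otherwise $g\le6\zeta$ on $I_j$, and $I_j$ is quiet by (4.7). This is a contradiction.

*Step 2: on $\mathcal E$, the process becomes locked.* By Step 1, no later than time $(J+2)k$ we have completed $k$ consecutive steps on which one fixed $\hat y_p$ is at least $\zeta$. From then on $\hat y=y$.

Suppose that $\hat y_p\ge x$ on the last $k$ steps, where $\zeta\le x\le H$. Then the other entries of $\hat y$ vanish on these steps. By (4.5), the next value of $y_p$ is at least
$$\min\{H,\ \lambda x-O(\delta)\}\ge\min\{H,\lambda'x\}\ge x.$$
By induction, the bound $\min\{H,\lambda'x\}$ holds for the next $k$ steps. Repeating this argument shows that the process is locked by time $Lk$.

*Step 3: change of measure.* Let $\mathbb P$ be the law of the chain. The conditional laws under $\mathbb Q$ and $\mathbb P$ differ only at the forced steps. Their entries are at least $1/(2n)$, so each such step contributes $O(\|\hat y-y\|_1^2)$ to the relative entropy $D(\mathbb Q\|\mathbb P)$.

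The forced steps follow a quiet interval, so all $M_p$ are at most $7\lambda\zeta$ during them. On $\mathcal E$ this gives $\|y\|_1=O(\zeta)$. Therefore
$$D(\mathbb Q\|\mathbb P)=k\cdot O\big(\zeta^2+\mathbb Q(\mathcal E^c)\big)=O(\zeta^2k).$$
Every event $A$ satisfies $\mathbb Q(A)\log(1/\mathbb P(A))\le D(\mathbb Q\|\mathbb P)+\log2$. We apply this to the event in the lemma, whose $\mathbb Q$-probability tends to $1$. ∎

*Proof of Theorem 2.5.* Choose $\zeta$ in Lemma 4.2 with $C\zeta^2<c_0/2$, and then choose $\delta\le\zeta^3$ sufficiently small. Consider the stationary chain, and let $U$ be the probability that it is not locked at time $0$.

By stationarity, the probability of becoming locked at a given step equals that of becoming unlocked, which is at most $e^{-c_0k}$ by (4.6). Hence
$$Ue^{-C\zeta^2k}\le Lk\,e^{-c_0k},$$
and $U\to0$.

The vector $\pi$ is the expectation of $k^{-1}\sum_{s=-k}^{-1}\mathcal P(W_s)$. When the chain is locked at time $0$, this average equals $\mathbf u+H\eta z+O(\delta)$ by Lemma 4.1. Together with (4.4), this gives $\|\pi-\bar x\|_{TV}\ge H\eta h/2$.

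It remains to bound the rank. Let $\mu_p$ be the probability of being locked in phase $p$ at time $0$. By stationarity, the same probability at time $1$ is $\mu_{p+1}$. So (4.6) gives $\mu_{p+1}\ge\mu_p-e^{-c_0k}$, and therefore
$$\mu_p\le1/N+Ne^{-c_0k}=(1+o(1))/N. \tag{4.8}$$

Suppose that a mixture of $R$ Kronecker products is within $H/8$ of $\Pi$. Couple the stationary chain with a component $r$ of the mixture and a sample $Y$ from that component, so that $E\,d(W_0,Y)\le H/8$. With probability at least $3/4-o(1)$, the following three events all occur:

- The chain is locked in some phase $p$ at time $0$, and $y_p(W_0)=H$.
- We have $d(W_0,Y)\le H/2$.
- All the statistics $T_{p'q}(Y)$ are within $H/4$ of their means in component $r$.

Here we used (4.6), Markov's inequality and Hoeffding's inequality, respectively.

Each $T_{pq}$ is 1-Lipschitz for $d$. So on these events, the mean of $T_{pq}$ in component $r$ is positive for every $q\ne p$. By antisymmetry, each component has at most one such $p$. Now (4.8) gives $R\ge(3/4-o(1))N$, and thus
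$$\operatorname{rank}_{H/8}(\Pi)>N/2.$$
With the values of $N$ in Lemma 4.1, this proves (a) and (b). ∎

### 4.2. Demonstration II

The remaining examples are built on two states. A positive two-state tensor of sensitivity at most $\alpha$ yields a positive tensor in $\mathcal T(n,\alpha/h)$ as follows. Give each of the two labels to $h$ of the $n$ states, and let the columns depend only on the labels in the window. If $n$ is odd, give the remaining state the first label and a small constant probability. Divide the rest of the probability of each label equally among its $h$ states.

The labels then follow the two-state chain, and a Z-eigenvector projects to a Z-eigenvector. So it is enough to treat two states with sensitivity at most $\alpha=h\beta$.

*Proof of the converse part of Theorem 2.3.* Use the states $\pm1$. Put $\theta=\alpha/2$, and let $0<\eta\le\alpha/4$. We may assume that $k$ is even, since otherwise we can ignore the last position. Let the conditional mean of the next state be
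$$\theta A(w)+\eta|A(w)|,\qquad\text{where } A(w)=\frac1k\sum_{j=1}^k(-1)^jw_j.$$
The sensitivity is at most $\theta+\eta$. We have $EA=0$ under both $\Pi$ and $\bar x^{\otimes k}$. So the mean state equals $\eta E|A|$ in each case.

Let $c_*$ be the mean absolute value of a standard normal variable. Under $\bar x^{\otimes k}$ we have $E|A|\le k^{-1/2}$, so the mean state tends to zero. The central limit theorem then gives $\sqrt k\,E|A|\to c_*$.

Let $Y$ be the stationary chain with $\eta=0$. Then $(-1)^tY_t$ is the chain of Section 1.3.1, and (1.4) gives $\sqrt k\,E|A|\to c_*(1-\theta)^{-1/2}$ for $Y$. By (3.4), $\Pi$ is within $O(\eta/\sqrt k)$ in $\bar d$ of the window law of $Y$. Since $|A|$ is 2-Lipschitz for $d$, the mean states under $\pi$ and $\bar x$ differ by at least
$$\frac\eta{\sqrt k}\Big(c_*\big((1-\theta)^{-1/2}-1\big)-O(\eta)-o(1)\Big).$$
The result follows by fixing $\eta$ small. ∎

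*Proof of Theorem 2.6.* Use the states $0$ and $1$. Choose $0<\eta\le1/8$ with $1+2\eta\le\alpha$, and put
$$A=\lfloor\eta k/8\rfloor,\qquad \Delta=\lfloor\eta A/16\rfloor,\qquad B=A+\Delta,\qquad B'=A+2\Delta.$$
Let $j(w)$ be the number of ones in $w$. For a word $s$ with $A$ zeros and $A$ ones, let $d_s(w)$ be the least Hamming distance between $s$ and $2A$ consecutive entries of $w$, read in order of time. Define
$$f_0(w)=\frac{j(w)-B'}{k-B-B'},\qquad f_s(w)=f_0(w)+\frac\eta k\max\Big\{\frac A2-d_s(w),\,0\Big\}.$$
In the tensors $\mathcal P_0$ and $\mathcal P_s$, the probability of a one is $f_0$ and $f_s$ respectively, truncated to $[\delta,1-\delta]$. Here $\delta<1/8$ is a small constant. Both sensitivities are at most $1+2\eta$.

*Reaching a constant window.* Under $\mathcal P_0$, after $i>B$ consecutive zeros, a further zero has probability at least $(i-B)/(2k)$. So from any window, $k$ consecutive zeros occur with probability at least $\delta^{B+1}(2e)^{-k}$.

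Under $\mathcal P_s$, consider the following path from any window. Emit the word $s$, but stop as soon as $j\ge k/3$, and then emit $k$ ones. Along this path:

- Each zero is emitted when $j<k/3$, so it has probability at least $1/2$.
- Each of the at most $A$ ones from $s$ has probability at least $\delta$.
- Before each later one, either $j\ge k/3$ and $f_s\ge1/4$, or the window contains $s$ and $f_s\ge-4\Delta/k+\eta A/(2k)\ge\eta^2/40$.

So the window of ones is reached within $2k$ steps with probability at least $\delta^A(\eta^2/40)^{2k}$.

*Leaving a constant window.* Under $\mathcal P_0$, a one has probability exactly $\delta$ while $j\le B'$. Starting from the window of zeros, the chain leaves this region within $M$ steps with probability at most $M2^k\delta^{B'}$. Likewise, under $\mathcal P_s$ a zero has probability $\delta$ while $j\ge k-B$. Starting from the window of ones, this region is left within $M$ steps with probability at most $M2^k\delta^{B}$.

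In each case, let $a$ be the above lower bound for reaching the constant window, and take $M=\lceil k^2/a\rceil$. From any start, the constant window is reached by time $M$ with probability $1-o(1)$. The probability of leaving its region afterwards, before time $M$, is at most $C^k\delta^{\Delta-1}$, where $C$ does not depend on $\delta$. This tends to zero if $\delta$ is small. Starting from stationarity, we conclude that the limiting vectors satisfy
$$\|\pi_0-\pi_s\|_{TV}\ge1-2\delta-o(1)>1/2, \tag{4.9}$$
uniformly in $s$.

*The word is hidden.* Choose $s$ uniformly at random. A uniform binary word of length $2A$ is balanced with probability at least $1/(2A+1)$. So by Hoeffding's inequality, every fixed $w$ satisfies
$$\operatorname{Prob}\big(\mathcal P_s(w)\ne\mathcal P_0(w)\big)\le k(2A+1)e^{-A/4}\le e^{-3ck}$$
for a suitable $c>0$. By Markov's inequality, the exact answer for $\mathcal P_0$ to any fixed query is an admissible answer for $\mathcal P_s$, except with probability $e^{-2ck}$.

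Let the oracle return the answer for $\mathcal P_0$ whenever it is admissible. An algorithm making fewer than $e^{ck}$ queries then has the same run on $\mathcal P_0$ and $\mathcal P_s$ with probability at least $1-e^{-ck}$. If it succeeds on each with probability at least $2/3$, some output is within $1/4$ of both $\pi_0$ and $\pi_s$. This contradicts (4.9). ∎

## 5. Concluding Remarks

For tensors of fixed dimension, large order and sensitivity at most $\beta$, the worst-case behaviour is as follows. The rank is taken at a sufficiently small fixed accuracy.

| Range | Kronecker rank of $\Pi$ | Error of the Z-eigenvector | Queries needed for $\pi$ |
|---|---|---|---|
| $0<\beta<\beta_1$ | $1$ | of order $m^{-1/2}$ | $O(\log m)$, for error $O(m^{-1/2})$ |
| $\beta_1<\beta<\beta_2$ | at least $2$, bounded in $m$ | of order $1$ | exponential in $m$ |
| $\beta>\beta_2$ | exponential in $m$ | of order $1$ | exponential in $m$ |

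Several questions remain. We have not decided whether one product suffices at $\beta=\beta_1$, or whether the rank is bounded at $\beta=\beta_2$. The exponent in Theorem 2.4 comes from Ramsey's theorem and is very large, and it would be useful to know its true growth as $\beta$ approaches $\beta_2$. Finally, our results require every past state to have influence $O(1/m)$. Chains in which a few recent states have a fixed influence are not covered.
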